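\documentclass[a4paper,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\Delta x}
\newcommand{\dt}{\Delta t}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\DeclareMathOperator{\tr}{tr}

\title{Wave Equation Numerical Resolution:\\
Linear Long-Time Growth of Round-off Errors, and a\\
Subquadratic Bound for Dithered Fixed-Point Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boldo, Cl\'ement, Filli\^atre, Mayero, Melquiond, and Weis proved that a C
program for the one-dimensional wave equation has a round-off error of at most
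$78u(k+1)(k+2)$ after $k$ steps, where $u$ is the unit round-off. Its total
error is thus $O(\dx^2+u/\dt^2)$. We improve this result in two ways. First,
for the same program with $N$ space intervals and Courant number $\nu\le1$, we
bound the round-off error by $O(uk\min(k,N/\nu))$, and the total error by a
quantity linear in time, in the maximum norm. This holds for smooth, resolved
data, as long as the total bound is below $1/100$. Explicit floating-point
executions with $\nu$ close to~1 attain this order of round-off error. Second,
we lower the exponent of $1/\dt$ while keeping the time loop and its
deterministic rounding. The data are scaled so that the arithmetic is fixed
point, and a Gaussian perturbation is added to the first two time levels only.
For a fixed final time and Courant number, and under a Diophantine condition on
$\nu^2$, the total error is then $O(\dx^2+u\,\dt^{-3/2}\log(1/\dt))$ with high
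probability, as long as this bound is small. Asymptotically, the guaranteed
accuracy goes from $u^{1/2}$ to $(u\log(1/u))^{4/7}$. No statistical hypothesis
is made on the rounding errors.
\end{abstract}

\section{Introduction}

A finite difference program suffers from two errors that pull in opposite
directions. Refining the grid reduces the method error, but it multiplies the
operations, and each of them is rounded. The accuracy that can be guaranteed is
therefore decided by the rate at which round-off errors accumulate.

\paragraph{The case study.}
Boldo, Cl\'ement, Filli\^atre, Mayero, Melquiond, and Weis~\cite{BCFMMW}
verified a C implementation of the three-point scheme for a string with fixed
ends. With $u=2^{-53}$, their Theorem~2 bounds the round-off error after $k$
time steps by
\begin{equation}\label{e:old}
  78\,u\,(k+1)(k+2).
\end{equation}
They deduce a bound $C_e(\dx^2+\dt^2)+C_\Delta/\dt^2$ for the total error in the
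discrete $L^2$ norm. Both constants grow as the square of the final time, and
$C_e$ is unbounded as the Courant number $\nu$ tends to~1. The best choice of
grid gives an accuracy of order $u^{1/2}$.

\paragraph{Results.}
Let $N$ be the number of space intervals and $K$ the number of time steps. As
in the verified program, the initial velocity and the source term are zero, and
the initial position is smooth and bounded by~1.
\begin{itemize}
\item For the unmodified program, Theorem~\ref{th:worst} replaces~\eqref{e:old}
  by
  \[
    4uk\min\Bigl(\frac{k+1}2,\frac{N}{\sqrt2\,\nu}\Bigr)+28u\sqrt{2k+1}.
  \]
  It also gives a pointwise bound on the total error that is linear in time and
  holds up to $\nu=1$. The grid must resolve the data, and the total bound must
  not exceed $1/100$.
\item Theorem~\ref{th:lower} gives actual executions, with $\nu$ close to~1 and
  $N$ odd, whose error has order $uK\min(K,N)$. They cover $K\le N/4$ for $N$
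  up to order $u^{-1/2}$, and $K$ up to order $1/(Nu)$ for $N$ up to order
  $u^{-1/4}$. So the term $u/\dt^2$ cannot be improved for all inputs.
\item Theorems~\ref{th:dither} and~\ref{th:total}, our main results, replace
  this term by $u\,\dt^{-3/2}\log(1/\dt)$ with high probability, for a fixed
  final time and Courant number and as long as the total bound is at most~1.
  Only the initialization changes. The first two time levels receive a random
  perturbation, or \emph{dither}, and are scaled into the range where IEEE-754
  arithmetic is fixed point. The coefficient $\nu^2$ must satisfy an arithmetic
  condition. It holds for every fraction with denominator at most $N$, and for
  every real value outside a set of measure at most $N^{-1/2}$.
\end{itemize}
The last gain is asymptotic. With our constants, it overtakes the first bound
only when $N$ is in the millions.

\paragraph{Method and tools.}
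The worst-case bound comes from an elementary estimate of the discrete Green
function that takes the boundary into account. The dithered computation needs
another approach, since its rounding errors are deterministic functions of the
initial data, and we cannot show that they are independent in time. We follow
the law of the computed state instead. The dither has a Gaussian law that the
exact scheme preserves, and we show that the rounded scheme distorts this law by
a controlled amount. The proofs are on paper and have not been machine-checked.

\paragraph{State of the art.}
The factor $(k+1)(k+2)/2$ appears in a norm bound of Lowan~\cite{Lowan}. The
pointwise analysis is due to Boldo~\cite{Boldo}, and it was integrated in a full
program proof in~\cite{BCFMMW,Trust}. Mezzarobba~\cite{Mezz} recast it with
generating series. We know of no better rate for this program.

Round-off can also be reduced by changing the time loop, through the summed
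form~\cite{Henrici}, compensated summation~\cite{GH}, or stochastic rounding,
which Croci and Giles analyze for the heat equation~\cite{CG}. These remedies
may well be preferable in practice. Our subject is the loop that was verified.

Dithering is classical in signal quantization~\cite{Schuchman}. The closest work
on deterministic rounding with a random initial state is that of Diamond and
Vladimirov~\cite{DV,Vlad}, which extends results of Voevodin. They prove that
rounding errors become independent under a nonresonance condition, in a limit
where the precision tends to infinity before the number of steps does. Here both
the dimension and the number of steps may be powers of $1/u$. We borrow two
further ideas. Rounded shears permute a lattice, as was exploited by
Rannou~\cite{Rannou} and by Earn and Tremaine~\cite{ET}. And
Lemma~\ref{l:density} is a discrete-time version of Cruzeiro's estimate for the
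density of a Gaussian measure transported by a flow~\cite{Cruzeiro}.

\paragraph{Outline.}
Section~\ref{s:scheme} recalls the equation, the scheme, and the program.
Section~\ref{s:worst} treats the worst case. Section~\ref{s:dither} treats the
dithered computation.

\section{Numerical Scheme for the Wave Equation}\label{s:scheme}

\subsection{The Continuous Equation}

Let $c>0$. The unknown satisfies $\partial_t^2p=c^2\partial_x^2p$ for
$0\le x\le1$, with $p(0,t)=p(1,t)=0$, $p(x,0)=p_0(x)$, and
$\partial_tp(x,0)=0$. Let $\tilde p_0$ be the odd 2-periodic extension of $p_0$.
We assume throughout that $|\tilde p_0|\le1$ and that $\tilde p_0$ has a
Lipschitz third derivative. We write $M_j=\ninf{\tilde p_0^{(j)}}$ for $j\le4$.
The solution is
\begin{equation}\label{e:dalembert}
  p(x,t)=\tfrac12\bigl(\tilde p_0(x-ct)+\tilde p_0(x+ct)\bigr).
\end{equation}

\subsection{The Discrete Equations}

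Let $N\ge3$, $\dx=1/N$, $\nu=c\dt/\dx\in(0,1]$, and $a=\nu^2$. Vectors are
indexed by $1\le i\le N-1$, and their entries of index $0$ and $N$ are zero by
convention. We use the usual inner product, the Euclidean norm $\|\cdot\|_2$,
the maximum norm $\ninf{\cdot}$, and the induced matrix norms. Set
\[
  (Dq)_i=q_{i+1}-2q_i+q_{i-1},\qquad B=2I+aD,\qquad
  \bar p_i^k=p(i\dx,k\dt).
\]
Note that $\|B\|_2\le\ninf{B}\le2$. The three-point scheme is
\begin{equation}\label{e:scheme}
  p^0=\bar p^0,\qquad p^1=\tfrac12Bp^0,\qquad p^{k+1}=Bp^k-p^{k-1}.
\end{equation}

For $1\le m\le N-1$, put $\theta_m=m\pi/N$. The vectors
$(\sqrt{2/N}\sin(i\theta_m))_i$ form an orthonormal basis of eigenvectors of
$B$. The eigenvalues are $2\cos\omega_m$, where $0<\omega_m\le\theta_m$ and
$\sin(\omega_m/2)=\nu\sin(\theta_m/2)$. Let $\Omega$ be the matrix with the same
eigenvectors and with eigenvalues $\omega_m$, and let
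\[
  C=\cos\Omega=\tfrac12B,\qquad S=\sin\Omega.
\]
We have $\sin\omega_m\ge\nu\sin\theta_m\ge2\nu\min(m,N-m)/N$ and
$\sum_{m\le N/2}1/m\le\ln(2N)$. Hence $S$ is positive definite, and
\begin{equation}\label{e:S}
  \|S^{-1}\|_2\le\frac N{2\nu},\qquad
  \tr S^{-1}\le\frac{N\ln(2N)}\nu,\qquad
  (S^{-1})_{ii}\le\frac2N\tr S^{-1}\le\frac{2\ln(2N)}\nu.
\end{equation}

\subsection{Program}

The time loop of the program in~\cite{BCFMMW} sets the boundary values to zero
and executes
\begin{verbatim}
    dp = p[i+1][k] - 2.*p[i][k] + p[i-1][k];
    p[i][k+1] = 2.*p[i][k] - p[i][k-1] + a*dp;
\end{verbatim}
at each interior node. For the first step, the second line is replaced by
\begin{verbatim}
    p[i][1] = p[i][0] + 0.5*a*dp;
\end{verbatim}

We allow any binary format with gradual underflow and unit round-off
$u\le2^{-10}$, so that asymptotic statements make sense. Operations are
performed as written, and each is rounded to nearest with ties to even. Computed
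quantities are underlined. We suppose that the normal range contains $[u,32]$
and $\ul a/2$. In Section~\ref{s:worst}, we assume that
\begin{equation}\label{e:H}
  0<\ul a\le1,\qquad|\ul a-a|\le16u,\qquad\ninf{\ul p^0-p^0}\le28u.
\end{equation}
For $u=2^{-53}$, these are the tolerances in the annotations of~\cite{BCFMMW}.

\section{Bounding Errors in the Worst Case}\label{s:worst}

\subsection{Propagation of Local Errors}

Both the method error and the round-off error are controlled by
\[
  \Gamma_k=\sum_{l=1}^k\min\Bigl(l,\frac N{\sqrt2\,\nu}\Bigr)
  \le k\min\Bigl(\frac{k+1}2,\frac N{\sqrt2\,\nu}\Bigr).
\]

\begin{lemma}\label{l:prop}
Suppose that $q^1=Cq^0+r^1$ and $q^{k+1}=Bq^k-q^{k-1}+r^{k+1}$ for $k\ge1$. Then,
for $k\ge1$,
\[
  \ninf{q^k}\le\sqrt{2k+1}\,\ninf{q^0}+\Gamma_k\max_{1\le j\le k}\ninf{r^j}.
\]
\end{lemma}

\begin{proof}
With $\Lambda_l=S^{-1}\sin(l\Omega)$, we have
$q^k=\cos(k\Omega)q^0+\sum_{l=1}^k\Lambda_lr^{k+1-l}$. The matrix
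$\cos(k\Omega)$ is a polynomial of degree $k$ in $B$. Each of its rows has at
most $2k+1$ nonzero entries and Euclidean norm at most~1. This gives the first
term.

Consider the three-point recurrence on $\Z$, started from $\lambda^{-1}=0$ and
from a unit mass $\lambda^0$ at the origin. Lemmas~1 and~2 of~\cite{BCFMMW}
state that $\sum_i\lambda_i^k=k+1$ and $\lambda_i^k\ge0$. (The latter is derived
there, following Kauers and Pillwein, from the Askey--Gasper inequality.) The
vector $\Lambda_lq$ is the convolution of $\lambda^{l-1}$ with the odd
$2N$-periodic extension of $q$. So $\ninf{\Lambda_l}\le l$.

Next, the squared Euclidean norm of row $i$ of $\Lambda_l$ is
$(\Lambda_l^2)_{ii}\le(S^{-2})_{ii}$. In the order of symmetric matrices,
\[
  S^{-2}=(2I-B)^{-1}+(2I+B)^{-1}\le a^{-1}\bigl((-D)^{-1}+(4I+D)^{-1}\bigr).
\]
The matrices $-D$ and $4I+D$ are conjugate by $\mathrm{diag}((-1)^i)$. So their
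inverses have the same diagonal entries, namely $i(N-i)/N\le N/4$. Thus
$(S^{-2})_{ii}\le N/(2a)$, and the Cauchy--Schwarz inequality gives
$\ninf{\Lambda_l}\le N/\sqrt{2a}$.
\end{proof}

\subsection{Method Error}

\begin{lemma}\label{l:method}
For all $k\ge0$, we have $\ninf{\bar p^k-p^k}\le\mu_k$, where
$\mu_k=\frac1{12}a(1-a)M_4\dx^4\,\Gamma_k$.
\end{lemma}

\begin{proof}
Let $\phi=p(\cdot,k\dt)$, defined on $\R$ by~\eqref{e:dalembert}, and let
$x=i\dx$. By Taylor's formula,
\[
  T(b):=\phi(x+b)-2\phi(x)+\phi(x-b)
  =b^2\phi''(x)+\frac16\int(b-|s|)_+^3\,\phi^{(4)}(x+s)\,ds.
\]
By~\eqref{e:dalembert}, the residual
$(\bar p^{k+1}-B\bar p^k+\bar p^{k-1})_i$ equals $T(\nu\dx)-aT(\dx)$. For $k=0$,
half of this expression is $(\bar p^1-C\bar p^0)_i$. The terms in $\phi''$
cancel. Since $(\nu\dx-|s|)_+^3\le a(\dx-|s|)_+^3$, the remaining kernel has
constant sign, and its integral has modulus $(a-a^2)\dx^4/12$. Apply
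Lemma~\ref{l:prop} to $\bar p^k-p^k$.
\end{proof}

\subsection{Local Round-off Errors}

Define $\delta^1=\ul p^1-C\ul p^0$ and
$\delta^{k+1}=\ul p^{k+1}-B\ul p^k+\ul p^{k-1}$ for $k\ge1$. These are bounded by
$156u$ in~\cite{BCFMMW}. Most of that constant disappears once the smallness of
\texttt{dp} is used.

\begin{lemma}\label{l:local}
If $M_2\dx^2\le1/100$ and $\ninf{\ul p^j-\bar p^j}\le1/100$ for $0\le j\le k$,
then $\ninf{\delta^{k+1}}\le4u$.
\end{lemma}

\begin{proof}
Rounding a real of modulus at most $2$ (resp.\ $1/16$) causes an error of at
most $u$ (resp.\ $u/32$). The multiplications by $2$ and $0.5$ are exact. Let
$d=(D\ul p^k)_i$. Then $|d|\le M_2\dx^2+0.04\le0.05$.

The exact result of the first subtraction is $d-\ul p_{i-1}^k$, of modulus at
most $1.06$. That of the next addition has modulus at most $0.05+u<1/16$. So
\texttt{dp} is within $33u/32$ of $d$, and has modulus at most $1/16$. The
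computed product \texttt{a*dp} has modulus at most $1/16$, and differs from $ad$
by at most
\[
  u/32+33u/32+16u\cdot0.05<2u.
\]
The same bounds hold for \texttt{0.5*a*dp} and $ad/2$.

For $k\ge1$, we have
$|2\bar p_i^k-\bar p_i^{k-1}|\le|\bar p_i^{k+1}|+M_2\dx^2\le1.01$. Hence
$|2\ul p_i^k-\ul p_i^{k-1}|\le1.04$. This subtraction, when present, and the
last addition each contribute at most $u$.
\end{proof}

\subsection{Global Round-off Error and Total Error}

\begin{theorem}\label{th:worst}
Let $\rho_k=4u\Gamma_k+28u\sqrt{2k+1}$. Assume~\eqref{e:H},
$M_2\dx^2\le1/100$, and $\rho_K+\mu_K\le1/100$. Then, for $0\le k\le K$,
\[
  \ninf{\ul p^k-p^k}\le\rho_k,\qquad\ninf{\ul p^k-\bar p^k}\le\rho_k+\mu_k.
\]
In particular, at time $t=k\dt$,
\[
  \ninf{\ul p^k-\bar p^k}\le ct\min(ct,1)
  \Bigl(\frac{(1-a)M_4}{12}\dx^2+\frac{4u}{c^2\dt^2}\Bigr)+28u\sqrt{2k+1}.
\]
\end{theorem}

\begin{proof}
The case $k=0$ follows from~\eqref{e:H}. If the first two bounds hold up to
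$k<K$, then Lemma~\ref{l:local} gives $\ninf{\delta^j}\le4u$ for $j\le k+1$.
Lemma~\ref{l:prop}, applied to $\ul p^j-p^j$, gives the first bound at step
$k+1$, and Lemma~\ref{l:method} gives the second one. Finally,
$\Gamma_k\le k\min(k,N/\nu)=ct\min(ct,1)/(a\dx^2)$, and $a\dx^2=c^2\dt^2$.
\end{proof}

The bound $\rho_k$ is smaller than~\eqref{e:old} for every $k$. The two
conditions involving $1/100$ are not responsible for the change of order. Under
the preconditions of~\cite{BCFMMW} alone, their error formula and their local
bound combine with our estimate of $\Lambda_l$ to give $156u\,\Gamma_{k+1}$.

\subsection{Executions that Attain the Bound}

Local errors cannot be chosen freely, so a lower bound has to follow a real
execution. In the following one, rounding makes the program solve the scheme
with a slightly wrong velocity.

\begin{theorem}\label{th:lower}
Let $N\ge101$ be odd, $p_0(x)=\sin(\pi x)$, and $\nu=1-N^2u/512$. Let
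$\ul p_i^0$ be $\sin(\pi i/N)$ rounded to the nearest multiple of $8u$, and let
$\ul a$ satisfy~\eqref{e:H}. Suppose that
\[
  \text{(i)}\quad16N^2u\le1\ \text{ and }\ K\le N/4,
  \qquad\text{or}\qquad
  \text{(ii)}\quad4N^4u\le1\ \text{ and }\ KNu\le256.
\]
Then $\max_{k\le K}\ninf{\ul p^k-p^k}$ and
$\max_{k\le K}\ninf{\ul p^k-\bar p^k}$ are both at least
\[
  2^{-11}uK\min(K,N)-4u.
\]
\end{theorem}

\begin{proof}
Put $\theta=\pi/N$, $\xi=1-\nu$, and $i_0=(N-1)/2$. In both cases,
$\xi\le2^{-13}$ and $KNu\le256$. Moreover,
$0\le1-\ul a\le2\xi+16u\le N^2u/180$.

\emph{The computed values.}
Let $g$ be the odd $2N$-periodic extension of $\ul p^0$, and let
$y_i^k=(g_{i+k}+g_{i-k})/2$. These numbers solve the scheme with $a=1$ and
initial value $\ul p^0$. They are multiples of $4u$ in $[-1,1]$, and they lie
within $4u$ of $v_i^k=\sin(i\theta)\cos(k\theta)$. Consider an interior node
with $k\ge1$ and
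\begin{equation}\label{e:big}
  |v_i^k|\ge8N^2u.
\end{equation}
We claim that if the values read at this node are those of $y$, then the program
returns $y_i^k$.

All multiples of $4u$ in $[-4,4]$ are floating-point numbers. So
$d=(Dy^{k-1})_i$ is computed exactly, and so is $2y_i^{k-1}-y_i^{k-2}$ when
$k\ge2$. As $d$ is a floating-point number, the rounding of $\ul ad$ is within
$2(1-\ul a)|d|$ of $d$. The same argument applies to $d/2$ when $k=1$. The
program therefore returns the rounding of $y_i^k+z$, for some $z$ with
$|z|\le2(1-\ul a)|d|$.

Since $N$ is odd, $|\cos(k\theta)|\ge\sin(\theta/2)$. Consecutive cosines differ
by at most $2\sin(\theta/2)$, so $|v_i^{k-1}|\le3|v_i^k|$. By~\eqref{e:big},
\[
  |d|\le\theta^2|v_i^{k-1}|+16u\le32N^{-2}|v_i^k|,\qquad
  |y_i^k|\ge0.99\,|v_i^k|.
\]
Hence $|z|\le\frac{64}{180}u|v_i^k|<\frac u2|y_i^k|$. The floating-point
neighbors of $y_i^k$ are at distance at least $u|y_i^k|$ from it. This proves
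the claim.

In case~(ii), \eqref{e:big} holds at all interior nodes, since
$|v_i^k|\ge\sin\theta\,\sin(\theta/2)\ge2/N^2$. In case~(i), it holds on the
triangle $|i-i_0|+k\le K$. Indeed, there
$|i\theta-\pi/2|+k\theta\le\pi/3$, so that $v_i^k\ge1/2$. In both cases,
induction gives $\ul p_{i_0}^k=y_{i_0}^k$ for $k\le K$.

\emph{The phase shift.}
Both $p_i^k$ and $\bar p_i^k$ have the form $\sin(i\theta)\cos(k\varphi)$, with
$\varphi=\omega_1$ and $\varphi=\nu\theta$ respectively. In either case,
$\xi\theta\le\theta-\varphi\le2\xi\theta$. For $\omega_1$, the first inequality
follows from the concavity of the sine, and the second one from
\[
  \xi\sin(\theta/2)=\sin(\theta/2)-\sin(\omega_1/2)
  \ge\tfrac12(\theta-\omega_1)\cos(\theta/2).
\]
For $k\le K$, we have $k(\theta-\varphi)/2\le K\xi\theta\le\pi/2$, and so
$\sin(k(\theta-\varphi)/2)\ge k\xi/N$. As $\sin(i_0\theta)\ge0.999$, the error
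at node $(i_0,k)$ is at least $A_k-4u$, where
\[
  A_k=1.99\,\Bigl|\sin\frac{k(\theta+\varphi)}2\Bigr|\,\frac{kNu}{512}.
\]

If $K\le2N$, take $k=\min(K,i_0)$. The sine is at least $1.99k/N$, and
$k^2\ge K\min(K,N)/9$. So $A_k\ge uK\min(K,N)/1170$. If $K>2N$, the angles
obtained for $K-N\le k\le K$ are at most $\theta$ apart and span at least
$(1-\xi)\pi$. One of the sines then has modulus at least $0.99$, and for this
$k$ we get $A_k\ge uKN/1024$.
\end{proof}

\section{Bounding Errors with Dithered Data}\label{s:dither}

\subsection{The Integer Recurrence}

Let $[x]$ be the integer nearest to $x$, with ties to even, and let
$\psi(x)=[x]-x$. Both are applied to vectors entrywise. In fixed-point
arithmetic, the time loop is the integer recurrence
\begin{equation}\label{e:int}
  P^{k+1}=2P^k-P^{k-1}+[aDP^k].
\end{equation}
We return to the C code in Section~\ref{s:total}.

Fixed-point arithmetic alone does not prevent quadratic growth. Take $a=1/4$ and
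$P_i^0=P_i^1=i(N-i)$. Then $[aDP^1]=0$, so $P^k$ never moves. The exact
recurrence with the same initial levels moves by $k(k-1)/4$ at node $i$, as long
as $k\le\min(i,N-i)$.

The dither will help when multiplication by $a$ is rounded up about as much as
down. We call $a$ \emph{$N$-balanced} if there is an integer $1\le L\le2N$ such
that
\begin{equation}\label{e:bal}
  \forall m\in\Z,\qquad
  \Bigl|\frac1L\sum_{j=1}^L\psi\bigl(a(m+j)\bigr)\Bigr|\le\frac1{\sqrt N}.
\end{equation}

\begin{lemma}\label{l:bal}
The number $a$ is $N$-balanced in each of the following cases:
\begin{enumerate}
\item[(a)] $a$ is a fraction with denominator at most $N$;
\item[(b)] $|sa-r|>1/(2N)$ for all integers $r$ and $s$ with $1\le s<\sqrt N$.
\end{enumerate}
The values $a\in(0,1]$ that violate (b) form a set of measure at most
$N^{-1/2}$.
\end{lemma}

\begin{proof}
If $a=r/s$, then $m\mapsto\psi(am)$ is odd and $2s$-periodic. Its sum over a
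period vanishes, so $L=2s$ works in case~(a).

Case~(b) is an instance of the Denjoy--Koksma argument. By Dirichlet's theorem,
there are coprime integers $r$ and $s$ with $1\le s\le2N$ and
$|sa-r|\le1/(2N)$. By hypothesis, $s\ge\sqrt N$. For $1\le j\le s$, write
\[
  a(m+j)=x+\frac{jr}s+e_j,\qquad
  e_j=\Bigl(a-\frac rs\Bigr)\Bigl(j-\frac{s+1}2\Bigr).
\]
Here $x$ does not depend on $j$, $|e_j|<1/(2s)$, and $\sum_je_j=0$. By Hermite's
identity, with $\{\cdot\}$ denoting the fractional part,
\[
  h(y):=\sum_{j=1}^s\Bigl(\Bigl\lfloor y+\frac{jr}s+\frac12\Bigr\rfloor
  -y-\frac{jr}s\Bigr)=\frac12-\Bigl\{s\Bigl(y+\frac12\Bigr)\Bigr\}.
\]
We have $\lfloor z_-+\frac12\rfloor\le[z]\le\lfloor z_++\frac12\rfloor$ whenever
$z_-<z<z_+$. So $\sum_j\psi(a(m+j))$ lies between
$h(x-\frac1{2s})-\frac12\ge-1$ and $h(x+\frac1{2s})+\frac12\le1$. Thus $L=s$
works. Finally, each $s<\sqrt N$ excludes a set of measure $1/N$.
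\end{proof}

\subsection{The Dither}

From now on, $K\ge N\ge3$ and $a\in(0,1]$ is $N$-balanced. Let $(X^k)$ be any
real solution of $X^{k+1}=BX^k-X^{k-1}$. Let $G$ and $G'$ be independent
standard Gaussian vectors in $\R^{N-1}$, and set
\[
  \kappa=\frac{32K^2N}\nu,\qquad Z^0=\sqrt\kappa\,S^{-1/2}G,\qquad
  Z^1=CZ^0+\sqrt\kappa\,S^{1/2}G'.
\]
We start the recurrence~\eqref{e:int} from
\begin{equation}\label{e:init}
  P^0=[X^0+Z^0],\qquad P^1=[X^1+Z^1].
\end{equation}

The law $\gamma$ of $(Z^0,Z^1)$ has a density proportional to $e^{-Q}$, where
\begin{equation}\label{e:Q1}
  2\kappa\,Q(y,z)=\ps{Sy}{y}+\ps{S^{-1}(z-Cy)}{z-Cy}.
\end{equation}
Since $S^2+C^2=I$, this equals
$\ps{S^{-1}y}{y}-2\ps{S^{-1}Cy}{z}+\ps{S^{-1}z}{z}$, which is symmetric in $y$
and $z$. Hence we also have
\begin{equation}\label{e:Q2}
  2\kappa\,Q(y,z)=\ps{Sz}{z}+\ps{S^{-1}w}{w},\qquad w=Cz-y.
\end{equation}
So under $\gamma$, the vectors $z$ and $w$ are independent centered Gaussians,
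with covariances $\kappa S^{-1}$ and $\kappa S$.

To work with densities, we lift~\eqref{e:int} to real vectors. Put
$Y^0=X^0+Z^0$, $Y^1=X^1+Z^1$, and
\[
  Y^{k+1}=2[Y^k]+\bigl[aD[Y^k]\bigr]-Y^{k-1}.
\]
The vector $Y^{k+1}+Y^{k-1}$ has integer entries. So, almost surely, no entry of
any $Y^k$ lies in $\frac12+\Z$. For such an entry $y$ and any integer $m$, we
have $[m-y]=m-[y]$. By induction, $P^k=[Y^k]$ for all $k$, almost surely.
Setting $Z^k=Y^k-X^k$, we obtain
\begin{equation}\label{e:lift}
  Z^{k+1}=BZ^k-Z^{k-1}+\eta(X^k+Z^k),\qquad
  \eta(Y)=B\psi(Y)+\psi\bigl(aD[Y]\bigr).
\end{equation}
The essential point is that the error term does not depend on $Z^{k-1}$.

\subsection{Local Round-off Errors}

We first estimate $\eta$ at a state whose law is exactly Gaussian.

\begin{lemma}\label{l:eta}
Let $x\in\R^{N-1}$, let $z$ be a centered Gaussian vector with covariance
$\kappa S^{-1}$, and let $\eta=\eta(x+z)$. Then
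\[
  \E\exp\Bigl(\frac{2K^2}\kappa\ps{S^{-1}\eta}{\eta}\Bigr)\le4N.
\]
\end{lemma}

\begin{proof}
Since $S^{-1}\ge I$, the vector $z$ has the law of a sum of two independent
Gaussian vectors, one of which has covariance $\kappa I$. We condition on the
other one. It is then enough to treat $\eta=\eta(Y)$, where the $Y_i$ are
independent Gaussians with variance $\kappa$ and arbitrary means. Let
$\chi=\psi(aD[Y])$, $b=\E\eta$, and $\tilde\eta=\eta-b$.

\emph{The mean.}
The total variation distance between the laws of $Y_j$ and $Y_j+s$ is at most
$|s|/\sqrt{2\pi\kappa}$. So, for any measurable $\phi$ with $|\phi|\le1/2$,
\begin{equation}\label{e:tv}
  |\E\phi(Y_j+s)-\E\phi(Y_j)|\le|s|/\sqrt{2\pi\kappa}.
\end{equation}
Taking $\phi=\psi$ and averaging over $s\in[0,1]$ gives
$|\E\psi(Y_j)|\le1/\sqrt{2\pi\kappa}$. To treat $\chi_i$, choose an interior
neighbor $j$ of $i$, and fix all entries of $Y$ except $Y_j$. Then
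$\chi_i=\psi(a(m+[Y_j]))$ for some integer $m$. Averaging~\eqref{e:tv} over
$s\in\{1,\dots,L\}$ and using~\eqref{e:bal} gives
$|\E\chi_i|\le N^{-1/2}+2N/\sqrt{2\pi\kappa}$. Since $\kappa\ge32N^3$,
\[
  |b_i|\le\frac1{\sqrt N}+\frac{2N+2}{\sqrt{2\pi\kappa}}\le\frac2{\sqrt N},
  \qquad\text{and so}\qquad\|b\|_2^2\le4.
\]

\emph{The fluctuation.}
Hoeffding's lemma~\cite{Hoeffding} states that
$\E e^{t(U-\E U)}\le e^{t^2/8}$ when $U$ ranges in an interval of length~1. Let
$v\in\R^{N-1}$. The $\psi(Y_i)$ are independent, so
\[
  \E e^{\ps{Bv}{\psi(Y)-\E\psi(Y)}}\le e^{\|Bv\|_2^2/8}\le e^{\|v\|_2^2/2}.
\]
The $\chi_i$ are independent within each residue class of $i$ modulo~3.
H\"older's inequality over the three classes gives
$\E e^{\ps{v}{\chi-\E\chi}}\le e^{3\|v\|_2^2/8}$. We apply both bounds to $2v$
and use the Cauchy--Schwarz inequality:
\begin{equation}\label{e:subg}
  \E e^{\ps{v}{\tilde\eta}}\le e^{7\|v\|_2^2/4}\le e^{2\|v\|_2^2}.
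\end{equation}

\emph{The quadratic form.}
Let $H=\frac\nu{4N}S^{-1}$. By~\eqref{e:S}, $\|H\|_2\le1/8$ and
$\tr H\le\frac14\ln(2N)$. The exponent in the statement is
\[
  \tfrac14\ps{H\eta}{\eta}
  \le\tfrac12\ps{Hb}{b}+\tfrac12\ps{H\tilde\eta}{\tilde\eta}
  \le\tfrac14+\tfrac12\ps{H\tilde\eta}{\tilde\eta}.
\]
As in~\cite{HKZ}, we linearize the last term with an independent standard
Gaussian vector $G''$. By~\eqref{e:subg},
\[
  \E e^{\frac12\ps{H\tilde\eta}{\tilde\eta}}
  =\E e^{\ps{H^{1/2}G''}{\tilde\eta}}
  \le\E e^{2\ps{HG''}{G''}}=\det(I-4H)^{-1/2}\le e^{4\tr H}\le2N,
\]
where we used $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$. The result follows from
$e^{1/4}<2$.
\end{proof}

\subsection{Propagation of the Law}

After the first step, the state $\zeta_k=(Z^{k-1},Z^k)$ is no longer Gaussian,
so Lemma~\ref{l:eta} does not apply to it directly. The following induction
overcomes this.

\begin{lemma}\label{l:density}
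For $1\le k\le K$, the law of $\zeta_k$ has a density $f_k$ with respect to
$\gamma$, and $\int f_k^2\,d\gamma\le4N$.
\end{lemma}

\begin{proof}
By~\eqref{e:lift}, $\zeta_{j+1}=\Phi_j(\zeta_j)$, where
\[
  \Phi_j(y,z)=\bigl(z,\;Bz-y+\eta(X^j+z)\bigr).
\]
This is a measurable bijection with a measurable inverse. By Fubini's theorem,
it preserves Lebesgue measure. So the Lebesgue density of $\zeta_k$ at a point
is that of $\zeta_1$ at its preimage. Therefore $f_k$ exists, and
\begin{equation}\label{e:f}
  f_k(\zeta_k)=e^{Q(\zeta_k)-Q(\zeta_1)}
  =\exp\sum_{j=1}^{k-1}W_j(\zeta_j),\qquad W_j=Q\circ\Phi_j-Q.
\end{equation}

Write $w=Cz-y$ and $\eta=\eta(X^j+z)$. The second component of $\Phi_j(y,z)$ is
$Cz+w+\eta$. We evaluate $Q\circ\Phi_j$ by~\eqref{e:Q1} and $Q$
by~\eqref{e:Q2}, and get
\[
  W_j=\frac1\kappa\ps{S^{-1}w}{\eta}+\frac V2,\qquad
  V=\frac1\kappa\ps{S^{-1}\eta}{\eta}.
\]
Under $\gamma$, the vector $w$ has covariance $\kappa S$ and is independent of
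$z$, while $\eta$ depends only on $z$. So, given $z$, the variable $W_j$ is
Gaussian with mean $V/2$ and variance $V$. For $0\le t\le2K-2$,
Lemma~\ref{l:eta} yields
\begin{equation}\label{e:W}
  \int e^{tW_j}\,d\gamma=\int e^{t(t+1)V/2}\,d\gamma
  \le\int e^{2K^2V}\,d\gamma\le4N.
\end{equation}

We have $f_1=1$. Let $2\le k\le K$, and assume the bound for all $j<k$. We
use~\eqref{e:f}, the convexity of the exponential, and the Cauchy--Schwarz
inequality:
\begin{align*}
  \int f_k^2\,d\gamma=\E f_k(\zeta_k)
  &\le\frac1{k-1}\sum_{j=1}^{k-1}\E e^{(k-1)W_j(\zeta_j)}
   =\frac1{k-1}\sum_{j=1}^{k-1}\int f_j\,e^{(k-1)W_j}\,d\gamma\\
  &\le\max_{j<k}\Bigl(\int f_j^2\,d\gamma\Bigr)^{1/2}
   \Bigl(\int e^{2(k-1)W_j}\,d\gamma\Bigr)^{1/2}.
\end{align*}
By the induction hypothesis and~\eqref{e:W}, this is at most $4N$.
\end{proof}

\subsection{Bound on the Global Round-off Error}

The next bound compares the computed values with the \emph{unperturbed} solution
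$X$. It therefore includes the error caused by the dither itself.

\begin{theorem}\label{th:dither}
Let $K\ge N\ge3$ and $0<\eps<1$, and let $a=\nu^2\in(0,1]$ be $N$-balanced. Let
$(X^k)$ be any real solution of $X^{k+1}=BX^k-X^{k-1}$, and let $(P^k)$ be given
by~\eqref{e:int} and~\eqref{e:init}. With probability at least $1-\eps$,
\[
  \max_{0\le k\le K}\ninf{P^k-X^k}\le
  \frac12+\frac{16K}\nu\sqrt{N\ln(2N)\ln\frac{4KN}\eps}.
\]
\end{theorem}

\begin{proof}
By~\eqref{e:S}, each entry of $y$ and of $z$ has, under $\gamma$, a variance of
at most
\[
  \sigma^2=\frac{2\kappa\ln(2N)}\nu=\frac{64K^2N\ln(2N)}{\nu^2}.
\]
For $r>0$, each of the events $\ninf{y}>r$ and $\ninf{z}>r$ thus has
$\gamma$-measure at most $2Ne^{-r^2/(2\sigma^2)}$. By Lemma~\ref{l:density} and
the Cauchy--Schwarz inequality,
$\Prob(\zeta_k\in A)\le\sqrt{4N\gamma(A)}$ for every measurable $A$ and
$1\le k\le K$. Hence
\[
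  \Prob\Bigl(\max_{0\le k\le K}\ninf{Z^k}>r\Bigr)
  \le\sqrt8\,(K+1)N\,e^{-r^2/(4\sigma^2)}\le4KN\,e^{-r^2/(4\sigma^2)}.
\]
Take $r=2\sigma\sqrt{\ln(4KN/\eps)}$, and use $P^k-X^k=\psi(Y^k)+Z^k$.
\end{proof}

\subsection{Total Error}\label{s:total}

Let $\alpha$ be the smallest positive floating-point number, which is
$2^{-1074}$ in binary64. The \emph{dithered program} takes $X^k=p^k/(8u)$ and
draws $P^0$ and $P^1$ according to~\eqref{e:init}. It stores $\alpha P^0$ and
$\alpha P^1$ as the first two time levels, and runs the unchanged time loop. Its
output $\hat p^k$ is the stored vector, read with the scale factor $8u/\alpha$,
which is a power of~2.

\begin{theorem}\label{th:total}
Let $K\ge N\ge3$ and $0<\eps<1$. Suppose that $\ul a=a\in(0,1]$ is $N$-balanced,
and that
\[
  R:=\mu_K+129\,u\,\frac K\nu\sqrt{N\ln(2N)\ln\frac{4KN}\eps}\le1.
\]
Then, with probability at least $1-\eps$, the dithered program satisfies
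$\ninf{\hat p^k-\bar p^k}\le R$ for all $k\le K$.
\end{theorem}

\begin{proof}
On the event of Theorem~\ref{th:dither}, Lemma~\ref{l:method} gives
$\ninf{8uP^k-\bar p^k}\le R$ for $k\le K$. Hence $\ninf{P^k}\le1/(4u)$. The
floating-point numbers in $[-\alpha/u,\alpha/u]$ are exactly the multiples of
$\alpha$, and rounding on this interval is the map $x\mapsto\alpha[x/\alpha]$.

Suppose that levels $k-1$ and $k<K$ hold $\alpha P^{k-1}$ and $\alpha P^k$. The
two lines of the loop then compute $\alpha DP^k$ and $\alpha(2P^k-P^{k-1})$
exactly, and they round the product to $\alpha[aDP^k]$. The last sum is
$\alpha P^{k+1}$, which is representable. By induction, $\hat p^k=8uP^k$.
\end{proof}

Fix $p_0$, $c$, a final time $t_{\max}$, and the Courant number. For instance,
$\nu=1/2$ is admissible for all $N\ge4$, by Lemma~\ref{l:bal}. Take
$K=\max(N,\lceil t_{\max}/\dt\rceil)$, and let $\eps$ be any fixed power of
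$1/N$. Then
\[
  R=O\bigl(\dx^2+u\,\dt^{-3/2}\log(1/\dt)\bigr).
\]
As $u\to0$, the choice $N\asymp(u\log(1/u))^{-2/7}$ gives
$R=O((u\log(1/u))^{4/7})$. For $\nu=1/2$, the bounds of~\cite{BCFMMW} and of
Theorem~\ref{th:worst} give order $u^{1/2}$ at best.

\paragraph{Inexact coefficient.}
If $\ul a$ is $N$-balanced and $0<|\ul a-a|\le16u$, apply the theorem with the
velocity $c\sqrt{\ul a/a}$. By~\eqref{e:dalembert}, this moves the continuous
solution by at most $16uM_1K\dx/\nu$, which is $O(u)$ in the above regime.

\paragraph{Inexact initialization.}
The theorem supposes that~\eqref{e:init} is sampled exactly. A Gaussian variable
of variance at least~1 is within $\tau$ of $\frac12+\Z$ with probability at most
$4\tau$. So it is enough to compute $Y^0$ and $Y^1$ with an absolute error of at
most $\eps/(8N)$ per entry, at the price of doubling the failure probability.
This extra precision is needed only before the loop starts.

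\paragraph{Avoiding subnormal numbers.}
Let $a=r/s$ with $s\le N$ odd, and let $\ul a$ satisfy~\eqref{e:H}. One may then
take $X^k=p^k/(16u)$, store $12+16uP^k$, and replace the two boundary constants
by~12. Let $R'$ be $R$ with $258$ in place of $129$, and suppose that
$M_2\dx^2+4R'\le1/(3s)$. On the event of Theorem~\ref{th:dither}, we have
$\ninf{16uP^k}\le5/4$ and $\ninf{16uDP^k}\le1/(3s)$. The floating-point numbers
in $[8,16]$ are the multiples of $16u$, so only the product by \texttt{a} and
the last addition can be inexact. The computed product is within $17u/(3s)$ of
$16ua(DP^k)_i$. The latter is at distance at least $8u/s$ from any tie, since
$s$ is odd. So the loop again performs~\eqref{e:int}, and the total error is at
most~$R'$.

\section{Conclusion}

For smooth, resolved data, and while the total bound stays small, the round-off
error of the program of~\cite{BCFMMW} grows at most linearly once a wave has
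crossed the string. The order $uK\min(K,N)$ is attained in the ranges of
Theorem~\ref{th:lower}. With fixed-point data, a balanced coefficient, and
$K\ge N$, a single dither replaces the factor $N$ by $\sqrt N$, up to logarithms
and with high probability.

Two questions remain open. We do not know whether the exponent $3/2$ is optimal
for dithered data. A model with independent centered errors would suggest the
exponent~1, but our proof uses no cancellation between different time steps.
We also have no such bound when the stored values cross boundaries where the
floating-point spacing changes. A time step is then no longer injective, and the
proof of Lemma~\ref{l:density} does not apply.

\begin{thebibliography}{99}

\bibitem{Boldo}
S.~Boldo.
Floats and ropes: a case study for formal numerical program verification.
In \emph{ICALP 2009}, LNCS 5556, pages 91--102. Springer, 2009.

\bibitem{BCFMMW}
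S.~Boldo, F.~Cl\'ement, J.-C. Filli\^atre, M.~Mayero, G.~Melquiond, and P.~Weis.
Wave equation numerical resolution: a comprehensive mechanized proof of a C
program. \emph{J. Automated Reasoning}, 50:423--456, 2013. arXiv:1112.1795.

\bibitem{Trust}
S.~Boldo, F.~Cl\'ement, J.-C. Filli\^atre, M.~Mayero, G.~Melquiond, and P.~Weis.
Trusting computations: a mechanized proof from partial differential equations to
actual program. \emph{Comput. Math. Appl.}, 68:325--352, 2014. arXiv:1212.6641.

\bibitem{CG}
M.~Croci and M.~B. Giles.
Effects of round-to-nearest and stochastic rounding in the numerical solution of
the heat equation in low precision. arXiv:2010.16225.

\bibitem{Cruzeiro}
A.~B. Cruzeiro.
\'Equations diff\'erentielles ordinaires: non explosion et mesures
quasi-invariantes. \emph{J. Funct. Anal.}, 54:193--205, 1983.

\bibitem{DV}
P.~Diamond and I.~Vladimirov.
Asymptotic independence and uniform distribution of quantization errors for
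spatially discretized dynamical systems.
\emph{Int. J. Bifurcation and Chaos}, 8:1479--1490, 1998.

\bibitem{ET}
D.~J.~D. Earn and S.~Tremaine.
Exact numerical studies of Hamiltonian maps: iterating without roundoff error.
\emph{Physica D}, 56:1--22, 1992.

\bibitem{GH}
L.~Gao and K.~Harms.
Half precision wave simulation. arXiv:2310.00236.

\bibitem{Henrici}
P.~Henrici.
\emph{Discrete Variable Methods in Ordinary Differential Equations}.
Wiley, 1962.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HKZ}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electron. Commun. Probab.}, 17(52):1--6, 2012.

\bibitem{Lowan}
A.~N. Lowan.
On the propagation of round-off errors in the numerical treatment of the wave
equation. \emph{Math. Comp.}, 14:223--228, 1960.

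\bibitem{Mezz}
M.~Mezzarobba.
Rounding error analysis of linear recurrences using generating series.
arXiv:2011.00827.

\bibitem{Rannou}
F.~Rannou.
Numerical study of discrete plane area-preserving mappings.
\emph{Astron. Astrophys.}, 31:289--301, 1974.

\bibitem{Schuchman}
L.~Schuchman.
Dither signals and their effect on quantization noise.
\emph{IEEE Trans. Commun. Technol.}, 12:162--165, 1964.

\bibitem{Vlad}
I.~G. Vladimirov.
Quantized linear systems on integer lattices: a frequency-based approach.
arXiv:1501.04237.

\end{thebibliography}

\end{document}
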